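# Adversarially robust generalization for vector-valued neural networks via the spectral norm of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian regularization is usually justified by a first order expansion of the adversarial loss. The expansion involves the spectral norm of the Jacobian, but it is not an upper bound. The rigorous dimension-free estimates that are available use the Frobenius norm, which can be $\sqrt d$ times larger for a model with many outputs. In this study, we prove that the mean squared spectral norm on clean data controls the true adversarial risk after post-processing, up to logarithmic factors. The result covers every architecture, output dimension and attack radius, and every bounded log-concave input distribution. For Gaussian inputs, we show that a model with a small average spectral norm is close to a globally Lipschitz model. We also give a polynomial time black-box algorithm that recovers any nearby Lipschitz model under attack, with nearly optimal error. For image-to-image models, it tolerates a per-coordinate perturbation of inverse polylogarithmic size, whereas isotropic randomized smoothing can fail at size about $\sqrt{\log d/d}$. These results yield a robust generalization bound in terms of the training loss and the Jacobians at the training points.

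## 1. Introduction

Small changes of the input can destroy the predictions of a deep neural network (Szegedy et al., 2014). Adversarial training responds by minimizing the worst loss near each sample (Madry et al., 2018). Jacobian regularization instead penalizes the derivative of the model at clean samples (Jakubovitz and Giryes, 2018; Hoffman et al., 2019).

Wu and Li (2024) connected the two methods for vector-valued models $f:\mathbb R^d\to\mathbb R^k$. For an $L_\ell$-Lipschitz loss, their argument passes through the chain

$$
\max_{|x'-x|\le\epsilon}\ell(f(x'),y)-\ell(f(x),y)\ \approx\ \epsilon|\nabla_x\ell|\ \le\ \epsilon L_\ell\|J_f(x)\|_{\rm op}\ \le\ \epsilon L_\ell\|J_f(x)\|_F. \tag{1}
$$

They then study the generalization of the resulting surrogate loss.

Two problems remain. The first step of (1) can fail badly, so a bound on the surrogate does not bound the adversarial risk. The last step can lose a factor $\sqrt{\min\{d,k\}}$, which matters in reconstruction, segmentation and representation learning.

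For example, let $k=d$, let the Jacobian be a normalized Hadamard matrix, and let $\ell$ be the mean absolute error. For an attack of size $\epsilon_\infty$ per coordinate, the spectral term in (1) equals $\epsilon_\infty$. The Frobenius term equals $\epsilon_\infty\sqrt d$, and so does the entrywise $\ell_1$ penalty that Wu and Li propose for $\ell_\infty$ attacks.

This study addresses both problems, and makes three contributions.

Firstly, for bounded log-concave inputs, we show that a label-free purification of the input makes the spectral bound in (1) valid on average, up to a squared logarithm (Theorem 1). The main step joins two coupled samples by a short random path whose position follows the data distribution at every time.

Secondly, for Gaussian inputs, we obtain such a bound with a polynomial time algorithm (Theorem 4). This combines an approximation theorem for vector-valued maps (Theorem 2) with a self-correction procedure for Lipschitz maps (Theorem 3).

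Thirdly, we replace the population quantities by their empirical counterparts, which bounds the true adversarial risk from the training data (Theorem 5). Section 5 shows that post-processing is necessary and that the dependence on the attack radius and the Jacobian is optimal up to logarithms.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random vector, $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. The standard Gaussian measure is $\gamma$, and $f_\Sigma(x)=\mathbb Ef(x+\zeta)$ with $\zeta\sim N(0,\Sigma)$. The letters $C,c$ denote positive absolute constants that may change between lines.

## 2. Related works

**Jacobian or gradient regularization.** Roth et al. (2020) relate adversarial training to a data-dependent operator norm penalty when the network is linear on the attack ball. Gao et al. (2017) prove expansions whose remainder involves the distance to the nonsmooth points of the loss. Bungert and Stinson (2022) treat binary classification as $\epsilon\to0$ in fixed dimension. Our results hold at a fixed radius, and the attack may cross any number of linear regions.

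**Lipschitz approximation.** Maximal function arguments make a Sobolev map Lipschitz on a large set, with constants that depend on the dimension. Ambrosio et al. (2018) obtain dimension-free Gaussian estimates; see also Shaposhnikov (2019). For Hilbert-valued maps, these estimates are controlled by the Frobenius norm. To our knowledge, no estimate with the spectral norm and a polylogarithmic loss was known.

**Smoothing and purification.** Randomized smoothing (Cohen et al., 2019) has extensions to structured outputs (Kumar and Goldstein, 2021), adaptive noise (Lyu et al., 2024) and regression with gradient information (Zhang and Frank, 2026). These methods keep the noisy clean and attacked inputs statistically close. With a fixed noise distribution, this leads to a $\sqrt d$ barrier for $\ell_\infty$ attacks (Blum et al., 2020). In our setting the two noisy inputs may be almost perfectly distinguishable. Diffusion purification (Nie et al., 2022) and backdoor removal by self-correction (Goldwasser et al., 2025) are close in purpose. Our eigenvalue test is inspired by filtering in robust statistics (Diakonikolas et al., 2016).

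**Stochastic localization and transport.** We use the localization process of Eldan (2013). Its stability under changes of the driving noise is central in Mikulincer and Shenfeld (2024), and a closely related coupling appears in Klartag and Lehec (2025). Our use of Lieb's theorem follows Tropp (2011), and our sequential coupling follows Marton (1996) and Talagrand (1996). Random paths with prescribed endpoints and fixed marginals are the generalized flows of Brenier (1989), whose length was studied in fixed dimension by Shnirelman (1994).

## 3. Problem setup

Let $(x,y)\sim\mathcal D$, and let $\mu$ be the law of $x\in\mathbb R^d$. The conditional law of $y$ is arbitrary. We consider two input models:

- **(LC)** $\mu$ has a log-concave density, and its support $\mathcal X$ lies in $\{|x|\le R_x\}$.
- **(G)** $\mu=\gamma$.

A model is any Lipschitz map $f:\mathbb R^d\to\mathbb R^k$, such as a ReLU network of arbitrary size. Its Jacobian $J_f(x)\in\mathbb R^{k\times d}$ exists almost everywhere. The regularizer is

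$$
r(f)=\mathbb E_{x\sim\mu}\|J_f(x)\|_{\rm op}^2 .
$$

The loss $\ell(\cdot,y)$ is nonnegative and $L_\ell$-Lipschitz in the Euclidean norm. The standard and adversarial risks are

$$
R(f)=\mathbb E\,\ell(f(x),y),\qquad \tilde R_\epsilon(F)=\mathbb E\sup_{|x'-x|\le\epsilon}\ell(F(x'),y).
$$

Such suprema of Borel functions are universally measurable. An $\ell_\infty$ attack of size $\epsilon_\infty$ is covered by taking $\epsilon=\epsilon_\infty\sqrt d$.

For a training set $S$ of $n$ independent samples, $P_n$ denotes the empirical mean and $R_n$ the empirical risk.

## 4. Main results

### 4.1. Surrogate robust loss with the spectral norm

Suppose that two clean inputs are close while their outputs are far apart. An attacker can move both to the midpoint, and no defense can recover both outputs. We therefore need to bound the output distance for every coupling of nearby clean inputs.

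Integrating the Jacobian along straight segments does not work, because all the segments may pass through a set of tiny probability. We replace them by random paths that keep the law $\mu$. The following lemma controls the speed of these paths.

**Lemma 1.** *Let $Z$ be a bounded random vector in $\mathbb R^d$, let $W$ be an independent Brownian motion, and set $Y_s=sZ+W_s$. Let $A_s=\operatorname{Cov}(Z\mid Y_u,\ u\le s)$. Then for every $\tau>0$,*

$$
\mathbb E\operatorname{tr}\exp\Big(\int_0^\tau A_s\,ds\Big)\le d+\tau\operatorname{tr}\operatorname{Cov}(Z).
$$

Lemma 1 does not require log-concavity. This is essential, since we apply it to points inside the segments.

**Proposition 1.** *Assume (LC). If $X$ and $X'$ both have law $\mu$ and $|X-X'|\le D$ almost surely, then every model satisfies*

$$
\mathbb E|f(X)-f(X')|\le CD\log^2(2d+R_x/D)\sqrt{r(f)}.
$$

Duality turns this estimate into a defense.

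**Theorem 1.** *Assume (LC), and let $f$ be a model and $\epsilon>0$. There is a continuous function $a:\mathcal X\to[0,\infty)$ with*

$$
\mathbb E\,a(x)\le C\epsilon\log^2(2d+R_x/\epsilon)\sqrt{r(f)}
$$

*such that*

$$
|f(x)-f(x')|\le a(x)+a(x')\quad\text{for }x,x'\in\mathcal X,\ |x-x'|\le2\epsilon. \tag{2}
$$

*There is also a Borel map $T$ with $|T(z)-z|\le\epsilon$ such that $|f(T(x'))-f(x)|\le2a(x)$ whenever $x\in\mathcal X$ and $|x'-x|\le\epsilon$. Consequently,*

$$
\tilde R_\epsilon(f\circ T)\le R(f)+C\epsilon L_\ell\log^2(2d+R_x/\epsilon)\sqrt{r(f)}.
$$

The map $T$ depends only on $f$, $\mu$ and $\epsilon$, so it serves all labels and all Lipschitz losses at once. The bound does not involve the output dimension, the architecture or the global Lipschitz constant. The construction of $T$ is not efficient, and the next two subsections remove this drawback for Gaussian inputs.

### 4.2. Approximation by Lipschitz models

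**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Under (G), for every model $f$ there is a map $g:\mathbb R^d\to\mathbb R^k$ such that*

$$
\max\big\{\operatorname{Lip}(g),\ \|f-g\|_{L^2(\gamma)}\big\}\le C_0\log^3(2d)\sqrt{r(f)}.
$$

When $r(f)=1$, the outputs of $f$ can fluctuate on the scale $\sqrt d$. Theorem 2 shows that a model with a polylogarithmic Lipschitz constant accounts for all but a polylogarithmic part of this fluctuation.

### 4.3. Robust prediction in polynomial time

The algorithm below reveals its input gradually, as the endpoint of a Brownian bridge. At each step it finds the directions in which the current smoothed model is too sensitive. It discards the new information in those directions and averages over them instead.

**Algorithm 1.** The parameters are $0<\epsilon\le\sqrt d$, a level $\lambda>0$, and a bound $B\ge\max\{\lambda,\operatorname{Lip}(f)\}$. Set

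$$
\theta=\frac{\epsilon}{2\sqrt d},\qquad \omega=\frac{Bd}{\lambda\theta},\qquad N=\lceil\omega^8\rceil,\qquad h=\frac{1-\theta^2}{N},\qquad t_j=jh.
$$

On input $x'$, sample $Z_t=tx'+W_t-tW_1$ at the times $t_j$, where $W$ is a Brownian motion. Start from $c_0=0$ and $\Sigma_0=\theta^2I$. For $j=1,\dots,N$, do the following.

1. Draw $N$ fresh independent copies of
$$J_f(c_{j-1}+w+\zeta)^\top J_f(c_{j-1}+w+\zeta'),$$
where $w\sim N(0,(N-j)hI)$ and $\zeta,\zeta'\sim N(0,\Sigma_{j-1}+hI)$ are independent. Let $\hat H_j$ be the symmetric part of their average.
2. Let $Q_j$ be the orthogonal projection onto the eigenspaces of $\hat H_j$ with eigenvalues above $5\lambda^2$.
3. Set $c_j=c_{j-1}+(I-Q_j)(Z_{t_j}-Z_{t_{j-1}})$ and $\Sigma_j=\Sigma_{j-1}+hQ_j$.

The output $\mathcal A(x')$ is the average of $f$ at $N$ independent samples from $N(c_N,\Sigma_N)$.

The algorithm uses $\operatorname{poly}(d,k,1/\epsilon,B/\lambda)$ evaluations of $f$ and $J_f$, Gaussian samples and linear algebra operations.

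**Theorem 3.** *Assume (G). For every $\lambda$-Lipschitz map $g:\mathbb R^d\to\mathbb R^k$,*

$$
\Big(\mathbb E_x\sup_{|x'-x|\le\epsilon}\mathbb E_{\mathcal A}|\mathcal A(x')-g(x)|^2\Big)^{1/2}\le\|f-g\|_{L^2(\gamma)}+C\lambda\epsilon\log\frac{4d}{\epsilon^2}.
$$

The algorithm has no access to $g$, and the clean error enters with coefficient one. For $\epsilon=\epsilon_\infty\sqrt d$, the logarithm does not depend on the dimension.

The attacker in Theorem 3 does not see the random choices of the algorithm. By Jensen's inequality, the same bound holds for the deterministic predictor $F=\mathbb E_{\mathcal A}\mathcal A$, which the attacker may know completely.

**Theorem 4.** *Assume (G), and let $1\le\epsilon\le\sqrt d$. Given a positive $\hat r\ge r(f)$, run Algorithm 1 with $\lambda=C_0\log^3(2d)\sqrt{\hat r}$. Then*

$$
\Big(\mathbb E_x\sup_{|x'-x|\le\epsilon}\mathbb E_{\mathcal A}|\mathcal A(x')-f(x)|^2\Big)^{1/2}\le C\epsilon\log^4(2d)\sqrt{\hat r}.
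$$

*In particular,*

$$
\tilde R_\epsilon(F)\le R(f)+C\epsilon L_\ell\log^4(2d)\sqrt{\hat r}.
$$

Suppose that $k=d$ and that the loss averages $1$-Lipschitz losses over the outputs, so that $L_\ell=d^{-1/2}$. An $\ell_\infty$ attack of size $d^{-1/2}\le\epsilon_\infty\le1$ then costs at most $C\epsilon_\infty\log^4(2d)\sqrt{\hat r}$.

The theorem also applies to inputs $x=\Psi(z)$ with $z\sim\gamma$, when $\Psi$ is a known bi-Lipschitz bijection. One runs the algorithm for $f\circ\Psi$ on $\Psi^{-1}(x')$, at radius $\epsilon\operatorname{Lip}(\Psi^{-1})$.

### 4.4. Generalization gap of the robust risk

Fix a ReLU architecture with $L$ layers and $P$ parameters, and let $\mathcal F$ be the class of its $B$-Lipschitz networks. We compute $J_f$ by backpropagation with the convention $\mathrm{ReLU}'(0)=0$, which gives the true Jacobian almost everywhere.

This Jacobian jumps when a parameter change flips an activation. We therefore count activation patterns, as in Bartlett et al. (2019) and Yang et al. (2023).

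**Lemma 2.** *Assume (LC) or (G). With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies*

$$
r(f)\le\hat r(f):=2P_n\|J_f\|_{\rm op}^2+CB^2\,\frac{PL\log(2nP)+\log(1/\delta)}{n}.
$$

Let $\mathcal R_S(\ell_{\mathcal F})$ be the empirical Rademacher complexity of the standard loss class.

**Theorem 5.** *Suppose that $0\le\ell\le B_\ell$. Define $F_f$ and $K$ as follows.*

- *Under (LC), let $F_f=f\circ T$ and $K=C\log^2(2d+R_x/\epsilon)$.*
- *Under (G), with $1\le\epsilon\le\sqrt d$, let $F_f$ be the predictor of Theorem 4 with $\hat r=\hat r(f)$, and let $K=C\log^4(2d)$.*

*With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\tilde R_\epsilon(F_f)\le R_n(f)+K\epsilon L_\ell\sqrt{\hat r(f)}+2\mathcal R_S(\ell_{\mathcal F})+3B_\ell\sqrt{\frac{\log(4/\delta)}{2n}}.
$$

The left side is the true adversarial risk. The right side involves no adversarial examples, no adversarial complexity measure and no Taylor remainder.

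## 5. Examples

The following examples show which parts of the results cannot be improved.

**Proposition 2.** *Assume (G).*

*(i) For the identity map, which has $r(f)=1$, every predictor $F$ and every $0<\epsilon\le\sqrt d$ satisfy*

$$\mathbb E\sup_{|x'-x|\le\epsilon}|F(x')-x|\ge c\epsilon .$$

*(ii) Let $d\ge2$, $t=\sqrt{2\log d}$ and $\epsilon=2t+2$. Put $\phi(u)=\min\{1,\max\{0,u\}\}$ and*

$$f(x)=x+\phi(x_1-t)\,(1,\dots,1)^\top .$$

*Then $f$ is a two-layer ReLU network with $r(f)\le4$. For all $\rho,\sigma\ge0$, the predictor $F(x')=f_{\sigma^2I}(\rho x')$ satisfies*

$$\mathbb E\sup_{|x'-x|\le\epsilon}|F(x')-f(x)|^2\ge\frac{d-1}{16}.$$

Part (i) shows that the error in Theorems 3 and 4 is optimal up to logarithmic factors.

Part (ii) covers the unmodified network, isotropic Gaussian smoothing, and averaging over the exact Gaussian diffusion purifier. All of them have error at least of order $\sqrt d$. On the same network, for large $d$, Theorem 3 with $g(x)=x$ gives error $O(\log^{3/2}d)$.

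## 6. Conclusion

The average spectral norm of the Jacobian on clean log-concave data controls the adversarial risk that a vector-valued model can reach by post-processing, up to logarithmic factors. For Gaussian data, such a post-processing can be carried out in polynomial time.

We do not know whether the logarithms can be removed, and we have not extended the efficient algorithm to all log-concave inputs. The polynomial in Algorithm 1 has large degree, so a practical version also remains to be developed.

## Appendix A. Proofs

We use the following published results, together with Itô's formula.

**(F1) Filtering** (Liptser and Shiryaev, 2001). Let $Y_s=sZ+W_s$ with $Z$ bounded, and let $\mathcal G_s=\sigma(Y_u:u\le s)$. Suppose that $(Z,V)$ is independent of $W$. Given $\mathcal G_s$, the law of $(Z,V)$ is its original law reweighted by $\exp(Y_s\cdot Z-s|Z|^2/2)$. The process $Y_s-\int_0^s\mathbb E[Z\mid\mathcal G_u]\,du$ is a Brownian motion.

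**(F2) Concavity** (Lieb, 1973). For symmetric $M$, the map $\Xi\mapsto\operatorname{tr}\exp(M+\log\Xi)$ is concave on positive definite matrices.

**(F3) Poincaré inequality** (Brascamp and Lieb, 1976). If the density of $\nu$ is a log-concave function times $e^{-s|x|^2/2}$, then $\operatorname{Var}_\nu(u)\le s^{-1}\mathbb E_\nu|\nabla u|^2$ for Lipschitz $u$.

**(F4) Kantorovich duality** (Villani, 2009). For a continuous cost $c$ on a compact metric space, the maximum of $\int c\,d\pi$ over couplings of $\mu$ with itself equals $\int(\varphi+\varphi')\,d\mu$ for some continuous $\varphi,\varphi'$ with $c(x,x')\le\varphi(x)+\varphi'(x')$.

**(F5) Extension** (Kirszbraun, 1934). A Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^k$ extends to $\mathbb R^d$ with the same constant.

**(F6) Transport inequality** (Talagrand, 1996). Every probability measure $\nu$ on $\mathbb R^d$ satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

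### Proof of Lemma 1

Let $\Lambda(s,y)=\log\mathbb E\exp(y\cdot Z-s|Z|^2/2)$. By (F1),

$$m_s:=\mathbb E[Z\mid\mathcal G_s]=\nabla_y\Lambda(s,Y_s),\qquad A_s=\nabla_y^2\Lambda(s,Y_s).$$

By Itô's formula, the martingale $m$ has matrix quadratic variation $\int A_s^2\,ds$. Since $A_s=\mathbb E[ZZ^\top\mid\mathcal G_s]-m_sm_s^\top$, the process $A_s+\int_0^sA_u^2\,du$ is a continuous martingale.

Put $M_s=\int_0^sA_u\,du$ and $\Xi_s=I+(\tau-s)A_s$ for $s\le\tau$. The drift of $\Xi_s$ is

$$-A_s-(\tau-s)A_s^2=-A_s\Xi_s .$$

Apply Itô's formula to $\Phi(M_s,\Xi_s)$, where $\Phi(M,\Xi)=\operatorname{tr}\exp(M+\log\Xi)$. The first order drift is

$$
\frac{d}{dt}\Big|_{t=0}\Phi\big(M_s+tA_s,\ \Xi_se^{-tA_s}\big).
$$

It vanishes, because $A_s$ commutes with $\Xi_s$ and hence $\log(\Xi_se^{-tA_s})=\log\Xi_s-tA_s$. The second order term involves only $\Xi$, and it is nonpositive by (F2).

Thus $\Phi(M_s,\Xi_s)$ is a bounded supermartingale. Its initial value is $d+\tau\operatorname{tr}A_0$, and its final value is $\operatorname{tr}e^{M_\tau}$. ∎

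### Proof of Proposition 1

We may assume $D\le2R_x$. Set

$$\tau=4d/D^2\ge R_x^{-2},\qquad \mathcal L=\log(d+\tau R_x^2).$$

Then $\mathcal L+4\le C\log(2d+R_x/D)$.

Let $V=X'-X$. For $\alpha\in[0,1]$, define $Z^\alpha=X+\alpha V$ and $Y^\alpha_s=sZ^\alpha+W_s$. The same independent Brownian motion $W$ is used for all $\alpha$.

*Step 1: a family of Brownian motions.* The function

$$\Lambda(\alpha,s,y)=\log\mathbb E\exp\big(y\cdot Z^\alpha-s|Z^\alpha|^2/2\big)$$

is smooth. By (F1), for each $\alpha$ the process

$$\beta^\alpha_s=Y^\alpha_s-\int_0^s\nabla_y\Lambda(\alpha,u,Y^\alpha_u)\,du$$

is a Brownian motion. Write $q_u=\nabla_y\partial_\alpha\Lambda$ and $A_u=\nabla_y^2\Lambda$, both evaluated at $(\alpha,u,Y_u^\alpha)$. Differentiating each path in $\alpha$ gives

$$
\partial_\alpha\beta_s^\alpha=sV-\int_0^sq_u\,du-\Big(\int_0^suA_u\,du\Big)V. \tag{3}
$$

To bound the second term, let $\mathcal G_s$ be the filtration of $Y^\alpha$. By (F1),

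$$\psi_s:=\partial_\alpha\Lambda(\alpha,s,Y_s^\alpha)=\mathbb E[V\cdot(Y_s^\alpha-sZ^\alpha)\mid\mathcal G_s]=\mathbb E[V\cdot W_s\mid\mathcal G_s].$$

Here $\partial_\alpha$ acts only on the first argument of $\Lambda$. Future increments of $W$ are independent of $V$ and $\mathcal G_s$ jointly, so $\psi$ is a martingale starting at zero. Its quadratic variation is $\int|q_u|^2du$. Hence

$$\mathbb E\int_0^s|q_u|^2du=\mathbb E\psi_s^2\le\mathbb E(V\cdot W_s)^2\le sD^2 .$$

By Cauchy–Schwarz, the second term of (3) has $L^2$ norm at most $sD$.

For the third term, let $M=\int_0^\tau A_u\,du$. For $s\le\tau$ we have $0\preceq\int_0^suA_u\,du\preceq sM$. Lemma 1 gives $\mathbb P(\|M\|_{\rm op}>\mathcal L+t)\le e^{-t}$, so $\|M\|_{\rm op}$ has $L^2$ norm at most $\mathcal L+2$. Therefore

$$
\|\partial_\alpha\beta_s^\alpha\|_{L^2}\le sD(\mathcal L+4)\qquad(s\le\tau). \tag{4}
$$

*Step 2: a path with marginals $\mu$.* Let $m(s,y)=\nabla_y\Lambda(0,s,y)$. This also equals $\nabla_y\Lambda(1,s,y)$, since $X$ and $X'$ have the same law. The derivative of $m$ in $y$ is the covariance of a reweighting of $\mu$. By boundedness and (F3), $m(s,\cdot)$ is Lipschitz with constant

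$$\kappa(s)=\min\{R_x^2,1/s\}.$$

Take a further independent Brownian motion $W'$, and set $\tilde\beta_s^\alpha=\beta^\alpha_{s\wedge\tau}+W'_{(s-\tau)_+}$. Solve, path by path,

$$U^\alpha_s=\int_0^sm(u,U_u^\alpha)\,du+\tilde\beta_s^\alpha .$$

The solution is a deterministic function of the driving path. Each $\tilde\beta^\alpha$ is a Brownian motion, and $Y^0$ solves the same equation driven by $\beta^0$. Thus $U^\alpha$ has the law of $(sX+W_s)_{s\ge0}$. In particular, for each $\alpha$ the limit

$$\Gamma^\alpha=\lim_{s\to\infty}U_s^\alpha/s$$

exists almost surely and has law $\mu$.

For $\alpha<\alpha'$, write $b=\tilde\beta^{\alpha'}-\tilde\beta^\alpha$. Grönwall's inequality gives

$$|U_s^{\alpha'}-U_s^\alpha|\le|b_s|+\int_0^s\kappa(u)|b_u|\exp\Big(\int_u^s\kappa\Big)du .$$

For $s\ge R_x^{-2}$, the exponential is at most $e\,s\,\kappa(u)$. Also, $b$ is constant after time $\tau$. Hence

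$$
\limsup_{s\to\infty}\frac{|U_s^{\alpha'}-U_s^\alpha|}{s}\le\int_\alpha^{\alpha'}G_a\,da,\qquad G_a=e\int_0^\infty\kappa(u)^2\,|\partial_a\beta^a_{u\wedge\tau}|\,du. \tag{5}
$$

Since $\int_0^\infty\kappa(u)^2(u\wedge\tau)\,du=\frac32+\log(\tau R_x^2)$, inequality (4) yields

$$\|G_a\|_{L^2}\le eD(\mathcal L+4)^2 .$$

Almost surely, $G$ is integrable and $\Gamma^\alpha$ exists for all rational $\alpha$. By (5), it then exists for all $\alpha$ and forms an absolutely continuous path of speed at most $G_\alpha$.

Because $\mu$ has a density, Fubini's theorem shows that almost surely $f$ is differentiable at $\Gamma^\alpha$ for almost every $\alpha$. The chain rule and Cauchy–Schwarz give

$$
\mathbb E|f(\Gamma^1)-f(\Gamma^0)|\le\int_0^1\mathbb E\big[\|J_f(\Gamma^\alpha)\|_{\rm op}G_\alpha\big]d\alpha\le eD(\mathcal L+4)^2\sqrt{r(f)}. \tag{6}
$$

*Step 3: the endpoints.* By uniqueness, $U^0=Y^0$ on $[0,\tau]$. The pair $(U_\tau^0,\Gamma^0)$ has the same law as $(Y_\tau^0,X)$. Hence $f(X)$ and $f(\Gamma^0)$ lie at the same $L^2$ distance from $\mathbb E[f(X)\mid Y_\tau^0]$.

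Apply (F3) to each coordinate of $f$ under the conditional law. The square of this distance is at most

$$\tau^{-1}\mathbb E\|J_f(X)\|_F^2\le d\,r(f)/\tau=D^2r(f)/4 .$$

Thus $\mathbb E|f(X)-f(\Gamma^0)|\le D\sqrt{r(f)}$. The same bound holds for $X'$ and $\Gamma^1$. Adding these two bounds to (6) proves the proposition. ∎

### Proof of Theorem 1

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,2\epsilon]$ and zero on $[3\epsilon,\infty)$. On $\mathcal X^2$, put

$$c(x,x')=|f(x)-f(x')|\,\chi(|x-x'|).$$

Given a coupling of $\mu$ with itself, first symmetrize it. Then replace each pair $(x,x')$ at distance above $3\epsilon$ by $(x,x)$. By symmetry, both marginals remain $\mu$, and the integral of $c$ is unchanged. Proposition 1 with $D=3\epsilon$ therefore bounds this integral for every coupling.

Take $\varphi,\varphi'$ from (F4), and let $a=(\varphi+\varphi')/2$. The required bound on $\mathbb Ea$ follows. Symmetry gives $c(x,x')\le a(x)+a(x')$, which proves (2). Taking $x=x'$ shows that $a\ge0$.

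Define $T(z)$ as the lexicographically first minimizer of $a$ on the compact set $\{u\in\mathcal X:|u-z|\le\epsilon\}$. If this set is empty, put $T(z)=z$. This is a Borel map.

If $x\in\mathcal X$ and $|x'-x|\le\epsilon$, then $|T(x')-x|\le2\epsilon$ and $a(T(x'))\le a(x)$. So (2) gives $|f(T(x'))-f(x)|\le2a(x)$. The risk bound follows from the Lipschitz property of the loss. ∎

### Proof of Theorem 2

Write $r=r(f)$. If $r=0$, then $f$ is constant, so assume $r>0$.

Let $\nu$ be $\gamma$ conditioned on the ball of radius $2\sqrt d$. This ball has Gaussian measure at least $3/4$. Hence $\nu$ satisfies (LC), and $\mathbb E_\nu\|J_f\|_{\rm op}^2\le4r/3$.

For $0\le i\le\lceil\log_2(2\sqrt d)\rceil$, let $a_i$ be given by Theorem 1 for $\nu$ and $\epsilon=2^i$. Then $b=\sum_i2^{-i}a_i$ satisfies

$$\mathbb E_\nu b\le\lambda_0:=C\log^3(2d)\sqrt r .$$

By Markov's inequality, the subset $E=\{b\le3\lambda_0\}$ of the ball has $\gamma(E)\ge1/2$.

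For $x,x'\in E$, choose the least $i\ge0$ with $|x-x'|\le2^{i+1}$. Inequality (2) gives

$$|f(x)-f(x')|\le6\lambda_02^i\le6\lambda_0\max\{1,|x-x'|\}.$$

Thus $f$ is $6\lambda_0$-Lipschitz on a maximal $1$-separated subset of $E$. Extend this restriction to a map $g$ by (F5). Every point of $E$ is within distance one of the subset, so $|f-g|\le12\lambda_0$ on $E$.

Finally, consider the scalar function $u=|f-g|$. It satisfies $|\nabla u|\le\|J_f\|_{\rm op}+6\lambda_0$ almost everywhere. By (F3), its standard deviation is at most $\sigma=\sqrt r+6\lambda_0$. Since $u\le12\lambda_0$ with probability at least $1/2$, Chebyshev's inequality gives $\mathbb Eu\le12\lambda_0+\sqrt2\sigma$. Hence $\|u\|_{L^2}\le12\lambda_0+3\sigma$. ∎

### Proof of Theorem 3

By measurable selection, it suffices to bound $\|\mathcal A(X')-g(X)\|_{L^2}$ for an arbitrary pair with $X\sim\gamma$ and $|X'-X|\le\epsilon$, independent of the randomness of the algorithm.

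Write $Z_t=Z_t^0+t(X'-X)$, where $Z_t^0=tX+W_t-tW_1$. The process $Z^0$ is a Brownian motion on $[0,1]$ with $Z_1^0=X$. Put $\xi_j=(Z_{t_j}-Z_{t_{j-1}})/\sqrt h$.

*Step 1: a sequential coupling with Gaussian increments.* A bridge ending at $x$ has law $N(tx,t(1-t)I)$ at time $t$. Given that value, its past does not depend on $x$. By joint convexity of relative entropy, for every $n\le N$,

$$\mathrm{KL}\big(\operatorname{Law}(\xi_1,\dots,\xi_n)\,\|\,\gamma^{\otimes n}\big)\le\frac{\epsilon^2t_n}{2(1-t_n)}.$$

For each $j$, optimally couple the conditional law of $\xi_j$ given $\xi_{<j}$ with $\gamma$. Use this coupling and fresh randomness to generate $b_j$ from $\xi_{\le j}$. Then $b_j\sim\gamma$, and $b_j$ is independent of $(\xi_{<j},b_{<j})$. The random numbers used for the Monte Carlo estimates are independent of all these variables.

Let $v_j=\xi_j-b_j$. By (F6) and the chain rule for relative entropy,

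$$\sum_{j\le n}\mathbb E|v_j|^2\le\frac{\epsilon^2t_n}{1-t_n}=\sum_{j\le n}\frac{\epsilon^2h}{(1-t_j)(1-t_{j-1})}.$$

Summation by parts with the decreasing weights $1-t_j$ gives

$$\sum_{j\le N}(1-t_j)\,\mathbb E|v_j|^2\le\epsilon^2\sum_{j\le N}\frac h{1-t_{j-1}}\le\epsilon^2\log\theta^{-2}.$$

Since $h\le\theta^2\le1-t_j$, we also have $\sum_jh/(1-t_j)\le2\log\theta^{-2}$. Cauchy–Schwarz now yields

$$
\Delta:=\sum_{j\le N}\sqrt h\,\|v_j\|_{L^2}\le\sqrt2\,\epsilon\log\theta^{-2}. \tag{7}
$$

*Step 2: the quantity to be tracked.* Let $\beta_j=\sqrt h\sum_{i\le j}b_i$. Let $\mathcal H_j$ be the Hilbert space of $\mathbb R^k$-valued functions that are square integrable for $N(0,(N-j)hI)$, so that $\mathcal H_N=\mathbb R^k$. Define

$$E_j=\big\|f_{\Sigma_j}(c_j+\cdot)-g_{\Sigma_0}(\beta_j+\cdot)\big\|_{\mathcal H_j},\qquad e_j=\|E_j\|_{L^2}.$$

Jensen's inequality gives $e_0\le\|f-g\|_{L^2(\gamma)}$.

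Fix $j$. Condition on $(\xi_{<j},b_{<j})$ and on the Monte Carlo samples up to and including step $j$. Under this conditioning, $b_j\sim\gamma$ and $Q=Q_j$ is fixed. Define $\mathcal H_j$-valued functions of $z\in\mathbb R^d$ by

$$
\begin{aligned}
u(z)&=f_{\Sigma_{j-1}}(c_{j-1}+\sqrt hz+\cdot),\\
\tilde u(z)&=f_{\Sigma_j}(c_{j-1}+\sqrt h(I-Q)z+\cdot),\\
u^*(z)&=g_{\Sigma_0}(\beta_{j-1}+\sqrt hz+\cdot).
\end{aligned}
$$

For $z\sim\gamma$, we have $\tilde u=\mathbb E[u\mid(I-Q)z]$. Moreover,

$$E_{j-1}^2=\mathbb E_z\|u(z)-u^*(z)\|^2,\qquad E_j=\|\tilde u(\xi_j)-u^*(b_j)\|.$$

Let $U=\mathbb E_z\nabla u$ and $U^*=\mathbb E_z\nabla u^*$, regarded as operators from $\mathbb R^d$ to $\mathcal H_j$. Then $\|U^*\|_{\rm op}\le\lambda\sqrt h$. Also $U^\top U=hH_j$, where $H_j$ is the mean of $\hat H_j$ over the samples of step $j$.

Let $\mathcal B_j$ be the event $\|\hat H_j-H_j\|_{\rm op}>\lambda^2$. Each sampled matrix has Frobenius norm at most $\sqrt dB^2$. Given all the variables $\xi,b$ and the earlier Monte Carlo samples, Chebyshev's inequality shows that $\mathcal B_j$ has probability at most

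$$dB^4/(N\lambda^4)\le\omega^{-4}.$$

Outside $\mathcal B_j$, the definition of $Q$ implies

$$
\|Uv\|\ge2\lambda\sqrt h\,|v|\quad(v\in\operatorname{ran}Q),\qquad\|U(I-Q)\|_{\rm op}\le\lambda\sqrt{6h}. \tag{8}
$$

We also use a smoothness bound. For $\Sigma\succeq\theta^2I$, Gaussian integration by parts bounds the second derivatives of $f_\Sigma$ along any two unit vectors by $B/\theta$. For $g_\Sigma$, the bound is $\lambda/\theta$.

*Step 3: discarding directions barely increases the error.* In this step, norms of functions are taken in $L^2(\gamma;\mathcal H_j)$. The operator $\Pi=\mathrm{Id}-\mathbb E[\,\cdot\mid(I-Q)z]$ is an orthogonal projection. Hence

$$\|\tilde u-u^*\|^2=E_{j-1}^2+\|\Pi u^*\|^2-\|\Pi(u-u^*)\|^2 .$$

The projection $\Pi$ preserves Hermite degree and annihilates constants. Degree one contributes

$$\|U^*Q\|_F^2-\|(U-U^*)Q\|_F^2$$

to the last two terms, where $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Outside $\mathcal B_j$ this contribution is nonpositive, because (8) gives $\|(U-U^*)v\|\ge\|U^*v\|$ on $\operatorname{ran}Q$. On $\mathcal B_j$ it is at most $dh\lambda^2$.

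The higher degrees contribute at most the squared norm of the part of $u^*$ of degree at least two. A Hermite component $w$ of degree $p$ satisfies $\sum_{a,b}\|\partial_a\partial_bw\|^2=p(p-1)\|w\|^2$. This contribution is therefore at most

$$\tfrac12\sum_{a,b}\|\partial_a\partial_bu^*\|^2\le d^2h^2\lambda^2/\theta^2 .$$

Removing the conditioning, we obtain

$$
\mathbb E\|\tilde u(b_j)-u^*(b_j)\|^2\le e_{j-1}^2+\eta,\qquad\eta=dh\lambda^2\omega^{-4}+d^2h^2\lambda^2\theta^{-2}. \tag{9}
$$

Since $\omega\ge d/\theta$ and $h\le1/N\le\omega^{-8}$, we have $N\eta\le2\lambda^2\theta^2$.

*Step 4: the attack has little effect in the retained directions.* The derivative $\nabla\tilde u$ has Gaussian mean $U(I-Q)$, and it is $hB/\theta$-Lipschitz in operator norm. Outside $\mathcal B_j$, inequality (8) gives

$$\|\nabla\tilde u(z)\|_{\rm op}\le\lambda\sqrt{6h}+\frac{hB}{\theta}\big(|z|+\sqrt d\big).$$

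Put $\rho_j=|\xi_j|+|b_j|+\sqrt d$. If $2B\sqrt h\rho_j\le\lambda\theta$, the right side is at most $3\lambda\sqrt h$ on the segment from $b_j$ to $\xi_j$. In all cases, $\tilde u$ is $B\sqrt h$-Lipschitz and $|v_j|\le\rho_j$. Thus

$$\|\tilde u(\xi_j)-\tilde u(b_j)\|\le\sqrt h\,|v_j|\big(3\lambda+B\mathbf 1_{\mathcal B_j}\big)+B\sqrt h\,\rho_j\Big(\frac{2B\sqrt h\rho_j}{\lambda\theta}\Big)^2 .$$

The conditional bound on $\mathcal B_j$ gives

$$B\|v_j\mathbf 1_{\mathcal B_j}\|_{L^2}\le B\omega^{-2}\|v_j\|_{L^2}\le\lambda\|v_j\|_{L^2}.$$

The vector $\xi_j$ is within $\sqrt h\epsilon\le\sqrt d$ of a standard Gaussian vector, so $\|\rho_j^3\|_{L^2}\le Cd^{3/2}$. Combining these estimates with (9),

$$e_j\le\sqrt{e_{j-1}^2+\eta}+4\lambda\sqrt h\,\|v_j\|_{L^2}+C\lambda\theta\,\omega^3h^{3/2}.$$

We iterate, using $\sqrt{(a+b)^2+\eta}\le\sqrt{a^2+\eta}+b$ for $a,b\ge0$. Since $Nh^{3/2}\le\omega^{-4}$, this gives

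$$
e_N\le\|f-g\|_{L^2(\gamma)}+4\lambda\Delta+C\lambda\theta. \tag{10}
$$

*Step 5: returning to the clean input.* By definition, $e_N=\|f_{\Sigma_N}(c_N)-g_{\Sigma_0}(\beta_N)\|_{L^2}$. We have

$$\sup_x|g_{\Sigma_0}(x)-g(x)|\le\lambda\theta\sqrt d,\qquad\|\beta_N-Z_{t_N}\|_{L^2}\le\Delta,\qquad\|Z_{t_N}-X\|_{L^2}\le\theta\sqrt d+\epsilon.$$

Since $\Sigma_N\preceq I$, the final Monte Carlo average has $L^2$ error at most $B\sqrt{d/N}\le\lambda\theta$. With (10) and $\theta\sqrt d=\epsilon/2$, we conclude that

$$\|\mathcal A(X')-g(X)\|_{L^2}\le\|f-g\|_{L^2(\gamma)}+5\lambda\Delta+C\lambda\epsilon .$$

Inequality (7) finishes the proof, because $\theta^{-2}=4d/\epsilon^2\ge4$. ∎

### Proof of Theorem 4

The map $g$ of Theorem 2 is $\lambda$-Lipschitz and satisfies $\|f-g\|_{L^2(\gamma)}\le\lambda$. By Theorem 3 and the triangle inequality, the error relative to $f(x)$ is at most

$$2\lambda+C\lambda\epsilon\log(4d/\epsilon^2).$$

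For $\epsilon\ge1$, this is at most $C\lambda\epsilon\log(2d)$. Jensen's inequality and the Lipschitz property of the loss give the risk bound. ∎

### Proof of Lemma 2

Consider the sets $\{x:\|J_f(x)\|_{\rm op}^2\ge t\}$, indexed by the $P$ parameters and by $t$. Let $\mathcal N(n)$ be the largest number of subsets that they cut out of $n$ points.

By the theorem of Warren (1968), $m$ polynomials of degree at most $p$ in $P+1$ variables have at most $(Cmp)^{P+1}$ sign patterns. Fix $n$ inputs. Once the activation patterns of the earlier layers are fixed, the preactivations of the next layer are at most $nP$ polynomials of degree at most $L$.

Once all activation patterns are fixed, the condition $\|J_f\|_{\rm op}^2<t$ says that $tI-J_fJ_f^\top$ is positive definite. It is decided by the signs of the $k$ leading principal minors, which have degree at most $2Lk$. Multiplying the counts over these $L$ stages, and using $k,L\le P$, gives

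$$\log\mathcal N(2n)\le CPL\log(2nP).$$

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-\delta/2$, every set $E$ in this family satisfies

$$\mu(E)\le2P_n(E)+4\,\frac{\log\mathcal N(2n)+\log(8/\delta)}n .$$

Integrating over $t\in[0,B^2]$ proves the lemma. ∎

### Proof of Theorem 5

By the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3), with probability at least $1-\delta/2$ every $f\in\mathcal F$ satisfies

$$R(f)\le R_n(f)+2\mathcal R_S(\ell_{\mathcal F})+3B_\ell\sqrt{\log(4/\delta)/(2n)} .$$

Intersect this event with the event of Lemma 2, and apply Theorem 1 or Theorem 4. ∎

### Proof of Proposition 2

(i) Let $u(x)=\sup_{|x'-x|\le\epsilon}|F(x')-x|$. Take jointly Gaussian $X,X'\sim\gamma$ with $X-X'\sim N(0,\epsilon^2I/d)$. When $|X-X'|\le2\epsilon$, evaluating $F$ at the midpoint gives $u(X)+u(X')\ge|X-X'|$.

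The probability that $\epsilon/2\le|X-X'|\le2\epsilon$ depends only on $d$. It is positive for each $d$ and tends to one, so it is bounded below. Hence $\mathbb Eu\ge c\epsilon$.

(ii) We have $\|J_f(x)\|_{\rm op}\le1+\sqrt d\,\mathbf 1\{x_1>t\}$ and $\mathbb P(x_1>t)\le1/d$. Therefore $r(f)\le4$.

Use the attack $x'=x+\epsilon e_1$. For $i\ge2$, the $i$-th coordinate of $F(x')-f(x)$ equals $(\rho-1)x_i+p(x_1)$, where

$$p(x_1)=\mathbb E_{\zeta\sim N(0,1)}\,\phi\big(\rho(x_1+\epsilon)+\sigma\zeta-t\big)-\phi(x_1-t).$$

Its second moment is $(1-\rho)^2+\mathbb Ep(x_1)^2$. If $\rho\le1/2$, this is at least $1/4$.

If $\rho>1/2$ and $0\le x_1\le t$, then $\rho(x_1+\epsilon)\ge t+1$, so $p(x_1)\ge1/2$. This event has probability at least $1/4$, so the second moment is at least $1/16$. Summing over $i\ge2$ proves the claim. ∎

## References

Ambrosio, L., Bruè, E., Trevisan, D., 2018. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. arXiv:1712.06315.

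Bartlett, P., Harvey, N., Liaw, C., Mehrabian, A., 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

Blum, A., Dick, T., Manoj, N., Zhang, H., 2020. Random smoothing might be unable to certify ℓ∞ robustness for high-dimensional images. *JMLR* 21.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Brascamp, H., Lieb, E., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Brenier, Y., 1989. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.* 2.

Bungert, L., Stinson, K., 2022. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. arXiv:2211.15223.

Cohen, J., Rosenfeld, E., Kolter, J.Z., 2019. Certified adversarial robustness via randomized smoothing. *ICML*.

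Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A., 2016. Robust estimators in high dimensions without the computational intractability. *FOCS*.

Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Gao, R., Chen, X., Kleywegt, A., 2017. Wasserstein distributionally robust optimization and variation regularization. arXiv:1712.06050.

Goldwasser, S., Shafer, J., Vafa, N., Vaikuntanathan, V., 2025. Oblivious defense in ML models: backdoor removal without detection. *STOC*.

Hoffman, J., Roberts, D., Yaida, S., 2019. Robust learning with Jacobian regularization. arXiv:1908.02729.

Jakubovitz, D., Giryes, R., 2018. Improving DNN robustness to adversarial attacks using Jacobian regularization. *ECCV*.

Kirszbraun, M., 1934. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22.

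Klartag, B., Lehec, J., 2025. Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Kumar, A., Goldstein, T., 2021. Center smoothing: certified robustness for networks with structured outputs. *NeurIPS*.

Lieb, E., 1973. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11.

Liptser, R., Shiryaev, A., 2001. *Statistics of Random Processes I*, 2nd ed. Springer.

Lyu, S., Shaikh, S., Shpilevskiy, F., Shelhamer, E., Lécuyer, M., 2024. Adaptive randomized smoothing: certified adversarial robustness for multi-step defences. *NeurIPS*.

Madry, A., Makelov, A., Schmidt, L., Tsipras, D., Vladu, A., 2018. Towards deep learning models resistant to adversarial attacks. *ICLR*.

Marton, K., 1996. Bounding d̄-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24.

Mikulincer, D., Shenfeld, Y., 2024. The Brownian transport map. *Probab. Theory Related Fields* 190.

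Mohri, M., Rostamizadeh, A., Talwalkar, A., 2018. *Foundations of Machine Learning*, 2nd ed. MIT Press.

Nie, W., Guo, B., Huang, Y., Xiao, C., Vahdat, A., Anandkumar, A., 2022. Diffusion models for adversarial purification. *ICML*.

Roth, K., Kilcher, Y., Hofmann, T., 2020. Adversarial training is a form of data-dependent operator norm regularization. *NeurIPS*.

Shaposhnikov, A., 2019. A note on Lusin-type approximation of Sobolev functions on Gaussian spaces. arXiv:1908.10183.

Shnirelman, A., 1994. Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.* 4.

Szegedy, C., et al., 2014. Intriguing properties of neural networks. *ICLR*.

Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tropp, J., 2011. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Villani, C., 2009. *Optimal Transport: Old and New*. Springer.

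Warren, H., 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Wu, D., Li, X., 2024. Adversarially robust generalization theory via Jacobian regularization for deep neural networks. arXiv:2412.12449.

Yang, Y., Yang, H., Xiang, Y., 2023. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. arXiv:2305.08466.

Zhang, J., Frank, N., 2026. Higher-order certified robustness for regression. arXiv:2607.05536.
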